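# SHARP STABILITY OF THE POLYNOMIAL INTERPOLATION OF CONTINUOUS M-ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang and Yu [*SIAM J. Numer. Anal.*, 42 (2004), pp. 997–1017] proved that the map taking a polynomial of degree at most $n$ to its M-estimators on $n+1$ nonoverlapping intervals is a homeomorphism. We estimate its inverse. For every convex loss vanishing only at zero, the interpolant is bounded by the data with a constant independent of the loss, and it is Hölder continuous with exponent $1/2$ near every nonconstant data vector. Under a two-sided doubling condition on the derivative of the loss, the Hölder estimate holds on all bounded sets. When two of the intervals touch, we determine the exact order of the modulus of continuity for all quantiles and all losses $|y|^s$, $s\ge1$. For the median, the inverse is then Lipschitz if $n\le3$ and has optimal exponent $1/2$ if $n\ge4$. It follows that the median-interpolating subdivision operators of even degree at least four are not Lipschitz continuous on $\ell^\infty$.

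**Key words.** median, quantile, M-estimator, polynomial interpolation, modulus of continuity, nonlinear subdivision

**AMS subject classifications.** 41A05, 41A17, 65D05, 65T60

## 1. Introduction.

The robust pyramid transforms of Donoho and Yu [3] predict fine-scale medians of a signal from a polynomial with prescribed medians on coarser intervals. Goodman and Yu [4] showed that this polynomial exists, is unique, and depends continuously on the data. Pang and Yu [7, Theorem 3.1] extended the result to the M-estimator of any convex loss $\rho$ vanishing only at zero. Their proof is topological and gives no rate of continuity, and they leave the stability of the resulting transforms open [7, section 5].

More is known in special cases. If $\rho\in C^2$ and $\rho''>0$, the inverse map is differentiable [7, Theorem 4.1]. The quadratic loss gives the linear problem of interpolating averages, whose conditioning is studied by Bruni Bruno and Erb [2]. For medians of quadratic polynomials on a uniform grid there are closed formulas [3]. The associated quadratic schemes were analyzed by Oswald [6] and Xie and Yu [11], and Harizanov and Oswald [5] proved Lipschitz stability for a transform based on quadratic median interpolation. A preprint of Qi [10], known to us only through its summary in [7], concerns the smoothness of the equations in the Huber and median cases. We know of no earlier modulus of continuity for the inverse map that covers a nonsmooth loss in arbitrary degree.

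In this paper we replace the homeomorphism theorem by inequalities valid for every loss and every degree (Theorem 3.1). They give the Hölder exponent $1/2$ near all nonconstant data, and on all bounded sets under a doubling condition satisfied by every example in [7]. Some condition of this kind is needed: already for $n=3$ and a uniform grid, no single modulus of continuity serves all losses in a neighborhood of constant data (Proposition 4.4).

We then find the exact modulus for quantiles and power losses when two of the intervals touch (Theorem 4.1). For $n\le3$ the inverse is Lipschitz. For $n\ge4$ the exponent $1/2$ is optimal for every quantile, and the loss $|y|^s$ has a Lipschitz inverse precisely when $s>2-1/(n-2)$. In summary, well-posedness always has a quantitative form, but the Lipschitz stability of the quadratic median scheme does not extend to the schemes of degree four and higher (section 5).

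## 2. Continuous M-estimators of polynomials.

A *loss* is a convex function $\rho:\mathbb R\to[0,\infty)$ that vanishes exactly at zero. Its *score* $\psi$ is the right derivative of $\rho$ away from zero, with $\psi(0):=0$. Thus $\psi$ is nondecreasing and $\psi(y)$ has the sign of $y$. For a continuous function $f$ on a compact interval $I$, put
$$m(f;I):=\arg\min_{m\in\mathbb R}\int_I\rho(f(t)-m)\,dt .$$
Up to irrelevant positive factors, the examples of [7] have the following scores for $y\neq0$.

1. Power losses $|y|^s$, $s\ge1$: $\psi(y)=|y|^{s-1}\operatorname{sign}y$.
2. The $\alpha$-quantile, $0<\alpha<1$: $\psi(y)=\alpha$ for $y>0$ and $\psi(y)=\alpha-1$ for $y<0$. The median is the case $\alpha=1/2$, or $s=1$.
3. The smoothed median: $\psi(y)=y/\sqrt{y^2+\varepsilon^2}$.
4. The Huber estimator: $\psi(y)=\max\{-1,\min\{y/\varepsilon,1\}\}$.

The minimizer is unique and is unaffected by affine changes of the variable $t$. We use three further facts from [7, Theorem 2.2, Corollary 2.4, and (3.1)].

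- **(P1)** $m(f+c;I)=m(f;I)+c$, and $|m(f;I)-m(g;I)|\le\max_I|f-g|$.
- **(P2)** $f-g$ takes the value $m(f;I)-m(g;I)$ at an interior point of $I$.
- **(P3)** For a polynomial $p$, the number $m(p;I)$ is the only zero of the nonincreasing function $m\mapsto\int_I\psi(p-m)\,dt$.

Fix $n\ge1$ and compact intervals $I_0,\dots,I_n$, listed from left to right, with nonempty and pairwise disjoint interiors. Let $H$ be their convex hull, $D:=|H|$, and $h:=\min_i|I_i|$. Write $\|f\|:=\max_H|f|$, $\operatorname{osc}f:=\max_Hf-\min_Hf$, and $f^\pm:=\max\{\pm f,0\}$. Vectors carry the maximum norm $|\cdot|$. On the space $\Pi_n$ of polynomials of degree at most $n$, define
$$m_i(p):=m(p;I_i),\qquad \mathbf M_\rho\, p:=(m_0(p),\dots,m_n(p)).$$
Whenever a pair $p,q\in\Pi_n$ is under discussion, we set
$$\Delta:=\|p-q\|,\qquad \eta:=|\mathbf M_\rho p-\mathbf M_\rho q|,\qquad \lambda:=\max\{\operatorname{osc}p,\operatorname{osc}q\}.$$
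By (P1), $\eta\le\Delta$. By (P2), $\eta=0$ only if $p=q$.

We also use the inequalities of Markov and Remez [1, Chapter 5]. For $p\in\Pi_n$, an interval $J$, and a set $E\subset H$ of positive measure,
$$\max_J|p'|\le\frac{2n^2}{|J|}\max_J|p|,\qquad \|p\|\le\Big(\frac{4D}{|E|}\Big)^n\sup_E|p| .$$

### 2.1. Two lemmas.

The first lemma is a quantitative version of the zero counting in [7, proof of Theorem 3.1]. Let $\tau_i(t):=\operatorname{dist}(t,\partial I_i)$ and $\gamma:=h^{n-1}/(2(n+1)D^n)$.

**LEMMA 2.1.** (a) *For every $r\in\Pi_n$ there is an $i$ such that $|r|\ge\gamma\|r\|\tau_i$ on $I_i$.*

(b) *For all $p,q\in\Pi_n$ there is an $i$ such that $p-q+\eta\ge\gamma\|p-q+\eta\|\tau_i$ on $I_i$.*

*Proof.* If (a) fails, each $I_i$ contains a point $t_i$, necessarily interior, with $|r(t_i)|<\gamma\|r\|\tau_i(t_i)$. The distances from $t_i$ to its neighbors $t_{i\pm1}$ are at least its distances to the corresponding endpoints of $I_i$. All other nodes are at distance at least $h$. Hence
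$$\prod_{j\ne i}|t_i-t_j|\ge\tfrac12h^{n-1}\tau_i(t_i).$$
Lagrange's formula now gives $\|r\|<2(n+1)D^nh^{1-n}\gamma\|r\|=\|r\|$, a contradiction.

For (b), apply (a) to $r:=p-q+\eta$. If $r\neq0$, then $r$ has no zero inside $I_i$. By (P2) it is nonnegative at some interior point, so it is positive throughout the interior. □

**LEMMA 2.2.** *Suppose that $P\in\Pi_n$ takes values $y_-<0<y_+$ on an interval $B\subset H$, and let $0<v\le-y_-$. Then*
$$\int_B[\psi(P+v)-\psi(P)]\,dt\ \ge\ \frac{v\,\psi(y_+)}{\|P'\|}.$$

*Proof.* The integrand is nonnegative. After multiplication by $\|P'\|$, the integral is therefore at least
$$\int_{y_-}^{y_+}[\psi(y+v)-\psi(y)]\,dy=\int_0^v[\psi(y_++x)-\psi(y_-+x)]\,dx\ge v\psi(y_+).\qquad\square$$

## 3. Stability of the interpolation problem.

For $u>0$ let $\psi^*(u)$ and $\psi_*(u)$ be the larger and the smaller of $\psi(u)$ and $-\psi(-u)$. With $c_0:=\frac14(h/8D)^n$, define for $\lambda>0$
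$$K(\lambda):=\frac{\psi^*(\lambda)}{\psi_*(c_0\lambda)},\qquad
\Omega(\lambda,\eta):=\sup_{\substack{|y|,|z|\le\lambda\\ |y-z|\le\eta}}\frac{|\psi(y)-\psi(z)|}{2\psi^*(\lambda)} .$$
Note that $K\ge1$, that $K$ is bounded on compact subsets of $(0,\infty)$, and that $\Omega\le1$.

**THEOREM 3.1.** *The following estimates hold for every loss $\rho$.*

(a) *For all $p\in\Pi_n$,*
$$|\mathbf M_\rho p|\le\|p\|\le3\,(8D/h)^n\,|\mathbf M_\rho p| .$$

(b) *For all $p,q\in\Pi_n$ with $\lambda>0$,*
$$\|p-q\|\le C\,K(\lambda)\Big(\eta+\sqrt{\lambda\,\eta\,\Omega(\lambda,\eta)}\Big),\tag{3.1}$$
*where $C$ depends only on $n$ and $D/h$.*

If $\lambda=0$, then simply $\Delta=\eta$. Since $\mathbf M_\rho$ is continuous and injective, part (a) and invariance of domain recover the homeomorphism theorem of [7].

*Proof.* Step 1 proves (a), and the remaining steps prove (b).

*Step 1.* The left inequality in (a) follows from (P1). Let $\eta:=|\mathbf M_\rho p|$, which we may assume positive. Lemma 2.1(b), applied to the pairs $(p,0)$ and $(0,p)$, gives intervals $I_i$ and $I_j$ with $p\ge-\eta$ on $I_i$ and $p\le\eta$ on $I_j$.

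Suppose that $\psi(2\eta)\ge-\psi(-2\eta)$. The function $\psi(p-m_i(p))$ is at least $-\psi(2\eta)$ on $I_i$, and at least $\psi(2\eta)$ where $p>3\eta$. Its integral vanishes, so $|p|\le3\eta$ on at least half of $I_i$. If $\psi(2\eta)<-\psi(-2\eta)$, the same argument with signs reversed applies on $I_j$. In both cases the Remez inequality gives (a).

*Step 2.* We may assume that $D=1$, $\operatorname{osc}q=\lambda$, and $\eta>0$. Let $I:=I_i$ be given by Lemma 2.1(b), and put
$$\mu:=\gamma\|p-q+\eta\|\ge\gamma(\Delta-\eta),\qquad P:=q-m_i(q),\qquad \widetilde P:=p-m_i(p).$$
By (P2), $P$ and $\widetilde P$ both vanish somewhere in $I$, so their norms are at most $\lambda$. Moreover,
$$\widetilde P\ge P+\mu\tau_i-2\eta\quad\text{on }I.\tag{3.2}$$
By (P3), the function $g:=\psi(\widetilde P)-\psi(P)$ satisfies $\int_Ig^+=\int_Ig^-$.

Write $K:=K(\lambda)$, $\Omega:=\Omega(\lambda,\eta)$, and $\nu:=\psi_*(c_0\lambda)$, so that $\psi^*(\lambda)=K\nu$. Set $\sigma:=h/(16K)$ and $v:=\mu\sigma/2$. If $v\le2\eta$, then $\Delta\le CK\eta$ and (3.1) holds. Assume from now on that $v>2\eta$.

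*Step 3.* By (3.2), $g^-$ vanishes where $\tau_i\ge2\eta/\mu$. Wherever $g<0$ we have $0<P-\widetilde P\le2\eta$, and hence $g^-\le4K\nu\Omega$. Therefore
$$\int_Ig^-\le16K\nu\,\Omega\,\eta/\mu.\tag{3.3}$$

*Step 4.* Since $\|P\|\ge\lambda/2$, the Remez inequality shows that $\{t\in H:|P|\le c_0\lambda\}$ has measure less than $h/2$. Thus $\int_I|\psi(P)|\ge\nu h/2$. By (P3), both $\int_I\psi(P)^+$ and $\int_I\psi(P)^-$ are at least $\nu h/4$.

Let $B:=\{t\in I:\tau_i(t)\ge\sigma\}$. The set $I\setminus B$ contributes at most $2\sigma K\nu=\nu h/8$ to either integral, so
$$\int_B\psi(P)^\pm\ge\nu h/8 .$$
Consequently $y_-:=\min_BP$ is negative, and $y_+:=\max_BP$ satisfies $\psi(y_+)\ge\nu h/8$.

By (3.2), $\widetilde P\ge P+v$ on $B$. In particular, $v\le2\lambda$. If $v\le-y_-$, we apply Lemma 2.2 with $\|P'\|\le2n^2\lambda$. If $v>-y_-$, then $P+v>0$ on $B$, so $g\ge\psi(P)^-$ there and $\int_Bg\ge\nu h/8$. In either case,
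$$\int_Ig^+\ge\frac{\nu h\,v}{16n^2\lambda}=\frac{\nu h^2\mu}{512\,n^2K\lambda}.$$
Comparison with (3.3) gives $\mu^2\le CK^2\lambda\eta\Omega$, and (3.1) follows. □

We call a loss *doubling* if there is a constant $A$ such that
$$\psi^*(2u)\le A\,\psi_*(u)\quad\text{for all }u>0.\tag{3.4}$$
All four examples are doubling. In examples 3 and 4 one can take $A=2$ for every $\varepsilon$.

**COROLLARY 3.2.** (a) *For every loss, $\mathbf M_\rho^{-1}$ is Hölder continuous with exponent $1/2$ in a neighborhood of each vector whose entries are not all equal.*

(b) *If (3.4) holds, then $\Delta\le C(\eta+\sqrt{\lambda\eta})$ for all $p,q\in\Pi_n$, with $C$ depending only on $A$, $n$, and $D/h$.*

(c) *For the smoothed median and the Huber estimator, $\Delta\le C\eta\sqrt{1+\lambda/\varepsilon}$, with $C$ independent of $\varepsilon$.*

(d) *For the power losses with $s\ge2$, $\mathbf M_\rho^{-1}$ is globally Lipschitz.*

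*Proof.* By (P1), (P2), and Theorem 3.1(a), $\operatorname{osc}p$ is comparable to $\max_im_i(p)-\min_im_i(p)$. Near a nonconstant data vector, $\lambda$ therefore stays in a compact subset of $(0,\infty)$, which gives (a). Iterating (3.4) bounds $K$ uniformly, which gives (b). In (c), $\psi$ has Lipschitz constant $1/\varepsilon$ and $\psi(\lambda)\ge\lambda/(\lambda+\varepsilon)$, so $\lambda\Omega\le\eta(1+\lambda/\varepsilon)$. In (d), $\lambda\Omega\le(s-1)\eta$. □

## 4. Exact moduli of continuity.

If the intervals are pairwise disjoint, then (P2) and Lagrange's formula give $\Delta\le C\eta$, with $C$ independent of $\rho$. In this section we therefore assume that *two of the intervals have a common endpoint*. Define
$$\omega_\rho(\eta):=\sup\{\|p-q\|:\ p,q\in\Pi_n,\ \|p\|,\|q\|\le1,\ |\mathbf M_\rho p-\mathbf M_\rho q|\le\eta\}.$$
Constant polynomials show that $\omega_\rho(\eta)\ge\eta$ for $\eta\le1$. Unless stated otherwise, the constants $c,C>0$ and those implicit in $\asymp$ may now depend on the intervals and on $\rho$.

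For $1<s<2$ put $\theta:=2-s$. For integers $k\ge1$ and $0<\eta\le1/2$, let
$$R_k(\eta):=\begin{cases}1,&k\theta<1,\\ \log(1/\eta),&k\theta=1,\\ \eta^{1/k-\theta},&1<k\theta<2,\\ \eta^{-1/k}/\log(1/\eta),&k\theta=2,\\ \eta^{-1/k},&k\theta>2.\end{cases}$$

**THEOREM 4.1.** *Suppose that two of the intervals have a common endpoint. The following relations hold as $\eta\downarrow0$.*

(a) *For every quantile, $\omega_\rho(\eta)\asymp\eta$ if $n\le3$, and $\omega_\rho(\eta)\asymp\sqrt\eta$ if $n\ge4$.*

(b) *For $\rho(y)=|y|^s$ with $s>1$, $\omega_\rho(\eta)\asymp\eta$ if $n\le3$ or $s\ge2$. If $n\ge4$ and $1<s<2$, then*
$$\omega_\rho(\eta)\asymp\eta\max_{1\le k\le n-2}R_k(\eta).$$

For these losses $\mathbf M_\rho$ is positively homogeneous, so $\omega_\rho(\eta)\asymp\eta$ means that the inverse is globally Lipschitz. When $n\ge4$, this happens for $|y|^s$ if and only if $s>2-1/(n-2)$. For example, when $n=4$ the modulus has order $\eta^{s-1/2}$ for $1\le s<3/2$, order $\eta\log(1/\eta)$ for $s=3/2$, and order $\eta$ for $s>3/2$.

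Two elementary estimates will be used for $1<s<2$. First,
$$|\psi(y+v)-\psi(y)|\asymp|v|\,(|y|+|v|)^{-\theta}\qquad(y\in\mathbb R,\ v\ne0).\tag{4.1}$$
Second, put
$$U_k(u):=\int_0^1(u+t^k)^{-\theta}dt,\qquad V_k(u):=\int_0^1t\,(u+t^k)^{-\theta}dt\qquad(0<u\le1/2),$$
and split the integrals at $t=u^{1/k}$. Then $U_k$ has order $1$, $\log(1/u)$, or $u^{1/k-\theta}$ according as $k\theta$ is less than, equal to, or greater than $1$. Likewise, $V_k$ has order $1$, $\log(1/u)$, or $u^{2/k-\theta}$ according as $k\theta$ is less than, equal to, or greater than $2$. It follows that
$$\frac{U_k(\eta)}{V_k(\eta)}\asymp R_k(\eta),\qquad \sum_{\substack{u=2^l\eta\le1/2\\ l=0,1,\dots}}\frac{u^{1/k-\theta}}{V_k(u)}\le CR_k(\eta).\tag{4.2}$$

### 4.1. Upper bounds.

In this subsection we scale the variable so that $h=4$. The next lemma traces any failure of the Lipschitz bound to a single endpoint and explains the number $n-2$.

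**LEMMA 4.2.** *Let $\psi$ be locally Lipschitz on $\mathbb R\setminus\{0\}$, and let $q_*\in\Pi_n$ be nonconstant. There are a neighborhood $N$ of $q_*$ and constants $c,C>0$ with the following property.*

*Let $p,q\in N$ satisfy $\Delta>C\eta$. After possibly interchanging $p$ and $q$, there are an index $i$ and an endpoint $x$ of $I_i$ such that $q_*-m_i(q_*)$ has a zero at $x$ of order between $1$ and $n-2$, and*
$$\widetilde P(t)\ge P(t)+\mu t-\eta\quad(0\le t\le1),\qquad \mu\le\int_{I_i}g^+\le4\int_0^1g^-\,dt.\tag{4.3}$$
*Here $\mu:=c\Delta$, $P:=q-m_i(q)$, $\widetilde P:=p-m_i(p)$, and $g:=\psi(\widetilde P)-\psi(P)$. The coordinate $t$ is the distance from $x$, measured into $I_i$.*

*Proof.* By (P3), $P_i^*:=q_*-m_i(q_*)$ takes both signs on some compact interval $B_i\subset\operatorname{int}I_i$. Choose $\beta\in(0,1]$ such that

- $\tau_i\ge2\beta$ on $B_i$ for every $i$;
- every nonempty gap between consecutive intervals is longer than $2\beta$;
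- if $P_i^*$ is nonzero at an endpoint of $I_i$, then it has no zero within distance $\beta$ of that endpoint.

For $0<\sigma\le\beta/2$, we move the endpoints of the $I_i$ to obtain nonoverlapping intervals $J_i$. An endpoint belonging to only one interval is moved outward by $\sigma$. A common endpoint $x$ of $I_i$ and $I_{i+1}$ is left fixed if $P_i^*(x)=P_{i+1}^*(x)=0$. Otherwise it is moved by $\sigma$ into one of these two intervals, say $I_j$, for which $P_j^*(x)\ne0$.

At a fixed endpoint, the polynomials $P_i^*$ and $P_{i+1}^*$ coincide. This polynomial also has a zero inside each of the two intervals, so its zero at $x$ has order at most $n-2$.

The $J_i$ have length at least $3$, and their hull contains $H$ and has length at most $D+1$. We apply Lemma 2.1(a) to them and interchange $p$ and $q$ if necessary. This gives an $i$ with
$$p-q\ge\gamma'\Delta\operatorname{dist}(\cdot,\partial J_i)\quad\text{on }J_i,\tag{4.4}$$
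where $\gamma'>0$ does not depend on $\sigma$. Take $C:=2/(\gamma'\sigma)$, so that $\eta<\gamma'\sigma\Delta/2$.

On $B_i$ we then have $\widetilde P\ge P+\gamma'\beta\Delta/2$. If $N$ is small, Lemma 2.2 gives $\int_{I_i}g^+\ge c_1\Delta$, with $N$ and $c_1>0$ independent of $\sigma$.

By (4.4), $g^-$ vanishes on $I_i$ except within distance $2\sigma$ of endpoints that were fixed or moved into $I_i$. Near an endpoint of the second kind, $P$ and $\widetilde P$ stay in a fixed compact interval not containing zero, provided that $N$ is small. There $|g|\le\Lambda\Delta$, with $\Lambda$ independent of $\sigma$. Such endpoints thus contribute at most $4\sigma\Lambda\Delta$ to $\int_{I_i}g^-$.

Now choose $\sigma$ with $4\sigma\Lambda\le c_1/2$. Since $\int_{I_i}g^-=\int_{I_i}g^+\ge c_1\Delta$, at least a quarter of this integral comes from the $2\sigma$-neighborhood of one fixed endpoint $x$. Together with (4.4), this proves (4.3) with $c:=\min\{\gamma',c_1\}$. □

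*Proof of the upper bounds in Theorem* 4.1. Corollary 3.2 covers quantiles with $n\ge4$ and powers with $s\ge2$. In the remaining cases, put $R:=1$ if $n\le3$, and $R:=\max_{1\le k\le n-2}R_k$ if $n\ge4$. Extend $R$ as a constant for $\eta\ge1/2$. Then $R$ is bounded away from zero, is comparable to a nonincreasing function, and satisfies $R(\eta/2)\le CR(\eta)$.

*Step 1.* It suffices to prove $\Delta\le C\eta R(\eta)$ when $\min_Hq=0$, $\max_Hq=1$, and $\operatorname{osc}p\le1$. Indeed, (P1) and homogeneity then give $\Delta\le C\eta R(\eta/\lambda)$ whenever $\lambda>0$, and $\lambda\le2$ on the unit ball.

The normalized $q$ form a compact set of nonconstant polynomials, and $\Delta\le C(\eta+\sqrt\eta)$ by Corollary 3.2(b). By compactness, we may therefore assume that $\eta\le1/2$ and that $p,q$ lie in as small a neighborhood of a nonconstant $q_*$ as we wish. We may also assume that $\Delta/\eta$ exceeds any fixed constant.

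Lemma 4.2 now applies. For $n\le2$ its conclusion is impossible, which settles that case. Let $n\ge3$, $\kappa:=n-2$, and $\delta:=2\eta/\mu$. By the reductions just made, we can arrange that $\delta\le1/2$ and
$$\max_{1\le j\le\kappa}|P^{(j)}(t)|\ge c\qquad(0\le t\le\delta).\tag{4.5}$$
By (4.3), $g^-=0$ on $[\delta,1]$.

*Step 2.* Consider a quantile with $n=3$. We have $g^-\le1$, and $g^-=0$ on $[0,1]$ unless $0\le P\le\eta$. By (4.5), $|P'|\ge c$ on $[0,\delta]$. Hence $\int_0^1g^-\le C\eta$, and (4.3) gives $\Delta\le C\eta$.

*Step 3.* Now let $1<s<2$. By (4.1) and (4.3),
$$g\ge c\mu t\,(|P|+\mu t)^{-\theta}\ \text{ on }[\delta,1],\qquad g^-\le C\eta\,(|P|+\eta)^{-\theta}\ \text{ on }[0,\delta].$$
Since $\mu t\le2\eta$ on $[0,\delta]$, the integral inequality in (4.3) yields $\mu Q\le C\eta W$, where
$$Q:=\int_0^1t\,(|P|+\eta+\mu t)^{-\theta}dt,\qquad W:=\int_0^\delta(|P|+\eta)^{-\theta}dt .$$
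It remains to show that $W\le CR(\eta)Q$. Note that $Q\ge c$, because $\|P\|$, $\eta$, and $\mu$ are bounded.

Let $\phi(u)$ be the measure of $\{t\in[0,\delta]:|P(t)|\le u\}$. A dyadic decomposition gives
$$W\le C+C\sum_{u=2^l\eta\le1/2}u^{-\theta}\phi(u).$$
In view of (4.2), it is enough to prove, for $\eta\le u\le1/2$, that
$$u^{-\theta}\phi(u)\le C\,Q\max_{1\le k\le\kappa}\frac{u^{1/k-\theta}}{V_k(u)}.\tag{4.6}$$

*Step 4.* Assume $\phi(u)>0$. The sublevel set has at most $n+1$ components. Let $[t_0,t_0+a_0]$ be a longest one. Markov's inequality gives $|P^{(j)}(t_0)|\le Cua_0^{-j}$ for all $j$, so (4.5) implies $a_0\le Cu^{1/\kappa}$. With $a:=\min\{a_0,u^{1/\kappa}\}$, we obtain
$$\phi(u)\le Ca,\qquad a\le\delta,\qquad |P^{(j)}(t_0)|\le C\min\{1,ua^{-j}\}\quad(0\le j\le n).$$
If $a\le u$, the term $k=1$ gives (4.6), since $V_1\le C$ and $Q\ge c$.

Otherwise there is an integer $j$ with $1\le j<\kappa$ and $u^{1/j}\le a\le u^{1/(j+1)}$. For $0\le z\le1/2$, Taylor's formula gives
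$$|P(t_0+z)|\le C\big(u+u(z/a)^j+z^{j+1}\big).$$
The same bound holds for $\eta+\mu(t_0+z)$, which is at most $3u+2uz/a$. Therefore
$$Q\ge cF(a),\qquad F(a):=\int_0^{1/2}z\,\big(u+u(z/a)^j+z^{j+1}\big)^{-\theta}dz .$$

*Step 5.* Keep $u$ and $j$ fixed, and substitute $z=e^\xi$ and $a=e^\zeta$. The integrand, including the Jacobian, becomes
$$e^{2\xi}\big(u+ue^{j(\xi-\zeta)}+e^{(j+1)\xi}\big)^{-\theta}.$$
This function is log-concave in $(\xi,\zeta)$ on the half-plane $\xi\le-\log2$. By Prékopa's theorem [9], marginals of log-concave functions are log-concave. Hence $\log(a/F(a))$ is convex in $\zeta$.

The maximum of $a/F(a)$ over $[u^{1/j},u^{1/(j+1)}]$ is thus attained at $a=u^{1/k}$ with $k\in\{j,j+1\}$. At such a point,
$$u+u(z/a)^j+z^{j+1}\le2(u+z^k),$$
so $F(u^{1/k})\ge cV_k(u)$. This proves (4.6) and completes the upper bounds. □

### 4.2. Lower bounds.

Translate the variable so that two of the intervals are $I_-=[-a_-,0]$ and $I_+=[0,a_+]$. The other intervals are handled by the Borsuk–Ulam theorem: a continuous odd map from $S^d$ to $\mathbb R^d$ has a zero. This is a standard device in the theory of widths [8].

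**LEMMA 4.3.** *Let $n\ge2$, $P\in\Pi_n$, $\mu,\eta>0$, and $b_\pm\in\mathbb R$. Suppose that $|m(P+r;I_\pm)-b_\pm|\le\eta$ for every $r\in\Pi_n$ with $|r(t)|\le\mu|t|$ on $H$. Then there is such an $r$, with $\|r\|=D\mu/(2n^2)$, for which $P+r$ and $P-r$ have equal estimators on the other $n-1$ intervals. In particular,*
$$|\mathbf M_\rho(P+r)-\mathbf M_\rho(P-r)|\le2\eta .$$

*Proof.* The polynomials with $r(0)=0$ and $\|r\|=D\mu/(2n^2)$ form a sphere of dimension $n-1$. They satisfy $|r(t)|\le\mu|t|$ by Markov's inequality. Apply the Borsuk–Ulam theorem to the $n-1$ differences $m_i(P+r)-m_i(P-r)$. □

*Proof of the lower bounds in Theorem* 4.1. Only $n\ge4$ needs attention. The polynomials constructed below are uniformly bounded, so by homogeneity a fixed rescaling puts them in the unit ball. We give the estimates on $I_+$. Those on $I_-$ follow by reflection.

*Step 1: quantiles.* For small $\delta>0$, let
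$$P(t):=(t^2-\delta^2)(t-t_-)(t-t_+),\qquad t_\pm:=\pm(\delta+\alpha a_\pm).\tag{4.7}$$
On $I_+$, the polynomial $P$ is negative exactly on $(\delta,t_+)$. Put
$$G:=\{t\in I_+:\ t\ge2\delta,\ |t-t_+|\ge\delta\}.$$
On $G$ we have $t|t-t_+|\ge\delta t_+/2$, and hence $|P(t)|\ge c_2\delta t$, with $c_2>0$ independent of $\delta$. We take $c_2$ small enough to serve for both intervals.

Let $\mu:=c_2\delta/2$ and $|r(t)|\le\mu|t|$. Then $P+r$ has the sign of $P$ on $G$, and $|P+r|<A\delta^2$ on $[0,2\delta]$ for a fixed $A$. Consequently, within $I_+$,
$$\{P+r<A\delta^2\}\supset[0,t_+-\delta],\qquad \{P+r\le-A\delta^2\}\subset[2\delta,t_++\delta].$$
Both intervals on the right have length $\alpha|I_+|$. By (P3), $|m(P+r;I_+)|\le A\delta^2$. Lemma 4.3 now gives a pair with $\Delta\asymp\delta$ and data difference at most $2A\delta^2$. Hence $\omega_\rho(\eta)\ge c\sqrt\eta$.

*Step 2: powers.* Let $1<s<2$ and fix $1\le k\le n-2$. Since $\rho$ is even, the map
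$$f\mapsto\big(m(t^kf;I_-),\,m(t^kf;I_+)\big)$$
is odd on the unit sphere of $\Pi_2$, so it has a zero. By (P2), the corresponding $f$ vanishes inside both intervals. After scaling, we obtain
$$P(t)=t^k(t-t_-)(t-t_+),\qquad t_\pm\in\operatorname{int}I_\pm,\qquad m(P;I_\pm)=0 .$$

For small $\eta>0$ put $w(t):=(\eta+|t|^k)^{-\theta}$, $U:=\int_{I_+}w$, and $V:=\int_{I_+}|t|w$. Then $U\asymp U_k(\eta)$ and $V\asymp V_k(\eta)$. By (4.2), we can choose $\mu:=c\eta R_k(\eta)$ so that $\mu V\le\eta U$, and so that the analogous inequality holds on $I_-$. Note that $\mu\to0$ as $\eta\to0$.

For $A\ge4$ consider
$$g:=\psi(P+\mu t-A\eta)-\psi(P)\quad\text{on }I_+.$$
Where $\mu t\le2\eta$, estimate (4.1) and $|P|\le Ct^k$ give $g\le-cA^{1-\theta}\eta w$. The integral of $w$ over $\{\mu t>2\eta\}$ is at most $\mu V/(2\eta)\le U/2$. Thus
$$\int_{I_+}g^-\ge cA^{1-\theta}\eta U .$$

On the other hand, $g$ is positive only where $\mu t>\eta$, so $g^+\le C\mu t(|P|+\eta)^{-\theta}$. We have $|P|\asymp t^k$ on $[0,t_+/2]$ and $|P|\ge c|t-t_+|$ on the rest of $I_+$. Since $\theta<1$ and $V\ge c$, it follows that
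$$\int_{I_+}g^+\le C\mu(V+1)\le C\eta U .$$

These constants do not depend on $A$ or $\eta$. For a large fixed $A$ we therefore have $\int_{I_+}g\le0$. As $\int_{I_+}\psi(P)=0$, property (P3) gives $m(P+r;I_+)\le A\eta$ whenever $|r(t)|\le\mu|t|$. The same argument for $-P$ gives $m(P+r;I_+)\ge-A\eta$. By Lemma 4.3, $\omega_\rho(2A\eta)\ge c\eta R_k(\eta)$. Since $R_k(2A\eta)\asymp R_k(\eta)$, the proof is complete. □

*Remark.* When $n\ge4$ and two intervals touch, the order $\varepsilon^{-1/2}$ in Corollary 3.2(c) is optimal for the Huber estimator. Its score lies between $\operatorname{sign}(y-\varepsilon)$ and $\operatorname{sign}(y+\varepsilon)$, so by (P3) the estimator differs from the median by at most $\varepsilon$. For small $\varepsilon$, Theorem 4.1(a) therefore gives $\omega_\rho(3\varepsilon)\ge c\sqrt\varepsilon$, with $c$ independent of $\varepsilon$.

### 4.3. Losses that are not doubling.

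We now show that the restriction to nonconstant data in Corollary 3.2(a) cannot be removed, even if the exponent $1/2$ is given up.

**PROPOSITION 4.4.** *Let $n\ge3$, and suppose that two of the intervals have equal length and a common endpoint. Let $w:[0,\infty)\to[0,\infty)$ be nondecreasing with $w(0+)=0$. Then there is an even loss for which no estimate $\Delta\le Cw(\eta)$ holds on any neighborhood of the zero polynomial.*

*Proof.* We may take $I_-=[-1,0]$ and $I_+=[0,1]$. For $k\ge1$ let $y_k:=100^{-k}$, and choose $\zeta_k\in(0,1)$ with $w(2\zeta_ky_k)\le y_k/k$. Put $v_0:=1$ and $v_k:=\zeta_kv_{k-1}/4$. Let $\rho$ be the even loss whose score is $v_0$ on $(y_1,\infty)$ and $v_k$ on $(y_{k+1},y_k)$.

Let $P(t):=0.8(3t-t^3)$ and $f:=P+r$, where $|r(t)|\le|t|/10$. On $[0,1]$ we have $1.5t\le f\le\min\{2.5t,\,1.7\}$, and on $[1/2,1]$ we have $f\ge1.05$.

The function $\psi(y_k(f-1))$ is at least $-v_k$ on $(0,1]$ and equals $v_k$ on $[1/2,1]$. Its integral over $I_+$ is therefore nonnegative. The function $\psi(y_k(f-1-\zeta_k))$ is at most $v_k$ on $[0,1]$ and at most $-v_{k-1}$ on $[0,0.4\zeta_k)$. Its integral is therefore negative. By (P3) and symmetry,
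$$|m(y_kf;I_\pm)\mp y_k|\le\zeta_ky_k .$$
Apply Lemma 4.3 to $y_kP$ with $\mu=y_k/10$. It gives pairs tending to zero with $\Delta=cy_k$ and $\eta\le2\zeta_ky_k$, where $c$ is independent of $k$. For these pairs, $\Delta\ge ck\,w(\eta)$. □

## 5. Consequences for pyramid transforms.

We recall the median-interpolating subdivision operator $S_L$ of degree $2L$. Given $y\in\ell^\infty(\mathbb Z)$, let $p_k\in\Pi_{2L}$ have median $y_{k+l}$ on $[k+l,k+l+1]$ for $|l|\le L$. The sequence $S_Ly$ consists of the medians of $p_k$ on the two halves of $[k,k+1]$ in the dyadic version [7], or on its three thirds in the triadic version [3].

**COROLLARY 5.1.** *For $L\ge2$, and in both versions,*
$$\sup\{\|S_Ly-S_Lz\|_\infty:\ \|y\|_\infty,\|z\|_\infty\le1,\ \|y-z\|_\infty\le\eta\}\asymp\sqrt\eta\qquad(\eta\downarrow0).$$

*Proof.* The upper bound follows from Theorem 3.1(a), Corollary 3.2(b), and (P1).

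For the lower bound, use the intervals $[l,l+1]$, $|l|\le L$, with $I_-=[-1,0]$ and $I_+=[0,1]$. Take $P$ from (4.7) with $\alpha=1/2$, and let $r$ be the perturbation obtained there from Lemma 4.3. Let $y$ and $z$ be the medians of $P+r$ and $P-r$ on these intervals, extended by zero. These sequences are uniformly bounded, $\|y-z\|_\infty\le2A\delta^2$, and $\|r\|\asymp\delta$.

By (P2), $r$ vanishes inside each of the $2L-1$ intervals other than $I_\pm$. It also vanishes at $0$. Hence all its $2L$ zeros lie in $H\setminus(0,1)$. Factoring $r$ shows that $|r(t)|\ge c\|r\|$ at $t=3/4$ and at $t=5/6$.

As $\delta\to0$, both $P+r$ and $P-r$ tend to $t^4-t^2/4$, whose derivative is positive on $[1/2,1]$. For small $\delta$, their medians on $[1/2,1]$ and $[2/3,1]$ are thus their values at $3/4$ and $5/6$. Therefore $\|S_Ly-S_Lz\|_\infty\ge c\delta$. A fixed rescaling completes the proof. □

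**Discussion.** One reconstruction step of a pyramid transform applies $S_L$ and adds the detail coefficients. By Corollary 5.1, already this single step fails to be Lipschitz for medians when $L\ge2$. The step is Lipschitz for the power losses with $s>2-1/(2L-2)$, by Theorem 4.1. It is Lipschitz on bounded sets for smoothed medians and Huber estimators, with a constant $O(\varepsilon^{-1/2})$ as $\varepsilon\downarrow0$, by Corollary 3.2. These are estimates for one step. We have not determined whether the median transforms with $L\ge2$ satisfy a Hölder estimate that is uniform in the number of levels.
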